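# A Short Proof of the Tape Hierarchy for Real-Time Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Gavane (2013): for each $k \geq 1$, there is a computable environment in which some $k$-tape agent is optimal and no $(k-1)$-tape agent is. The original proof cites Aanderaa's separation of $k$ tapes from $k-1$ tapes, which contains the difficulty. We prove that separation as well, without the overlap argument on which its classical proofs rest. On some long interval of any computation, all heads move with nearly constant velocity. If $k$ stacks are filled at very different rates, one rate matches none of the $k-1$ speeds, and a count shows that the data of that stack cannot be retrieved. The proof uses only elementary Euclidean geometry and the pigeonhole principle.

**Keywords:** real-time computation, tape hierarchy, reinforcement learning, intelligence measure, affine approximation

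## 1. Introduction

An agent that must act at every step of its computation is limited by how much of its memory it can reach in a short time. Gavane (2013) adapted the intelligence measure of Legg and Hutter (2007) to such agents and proved two theorems about them. His Theorem 15 observes that lookup tables come arbitrarily close to the maximal intelligence. His main result, Theorem 17, says that no increase in states or tape symbols makes up for the loss of a tape. Its proof is a reduction to the theorem of Aanderaa (1974), in the fixed-delay form of Paul, Seiferas, and Simon (1981), that $k-1$ tapes cannot simulate $k$ stacks in real time.

Rabin (1963) had separated two tapes from one. For general $k$, Aanderaa filled the stacks at widely separated rates and studied *overlap*, that is, repeated visits to tape squares. Paul, Seiferas, and Simon (1981) simplified his counting by means of Kolmogorov complexity. Paturi et al. (1990) gave a streamlined version of the argument, which is the closest earlier work. This approach first finds a long interval with little overlap. However, a head may still rest in one part of that interval and race in another, so a further analysis of subintervals is needed to find a stack that no head serves.

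Recently, Okechukwu (2027) determined the optimal time for simulating $k$ tapes online on $p$ tapes, for $k>p\geq 2$. His lower bound is much stronger than a real-time separation, and its proof is correspondingly more involved: it varies the rates randomly along a tree and charges revisits at every level.

In this paper, we look for an interval on which the vector of head positions is almost an affine function of time. Finding it takes one inner-product inequality, applied a bounded number of times. Each head is then described on the whole interval by a single number, its velocity, and the unserved stack is found by one use of the pigeonhole principle. We need no overlap lemma, no second search among subintervals, and no Kolmogorov complexity.

The separated rates and the comparison of head movement with these rates are Aanderaa's ideas. The final count is an elementary form of the description argument of Paul, Seiferas, and Simon (1981). Affine approximation of Lipschitz curves is well known (Bates et al., 1999; Li and Naor, 2013, §2), and goes back to Enflo's approximate midpoint argument. Regularity of head motion has also been used before. Jiang, Seiferas, and Vitányi (1997) derive nearly monotone motion from low overlap, and Okechukwu (2027) exploits nearly constant velocities of the simulated heads in his *upper* bound. Our contribution, new as far as we know, is to use affine approximation in place of overlap in the lower bound. No cited result is used in the proofs.

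Section 2 fixes the model, and Section 3 proves the lemma on almost uniform motion. Section 4 proves the separation and derives Gavane's theorem. Section 5 concludes.

## 2. Real-Time Agents and Environments

We keep the conventions of Gavane (2013). The perception space $\mathcal P=\mathcal O\times\mathcal R$ and the action space $\mathcal A$ are finite, with $|\mathcal O|,|\mathcal A|\geq 2$ and $\{0,1\}\subseteq\mathcal R\subset[0,1]$. A perception $x$ consists of an observation and a reward $r(x)$. We name two of the actions $0$ and $1$. In cycle $j$, the environment produces a perception $x_j$, and a deterministic policy $p$ replies with the action $y_j=p(x_{1:j})_j$.

**Definition 1 (Value)** *Let $\gamma(1),\gamma(2),\ldots$ be positive numbers with sum at most $1$. Let $\mu(x_{1:j}\mid y_{<j})$ be the probability that the environment $\mu$ produces $x_{1:j}$ when the actions are $y_{<j}$. The value of $p$ in $\mu$ is*

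$$V_\gamma^{p\mu}:=\sum_{j\geq1}\gamma(j)\sum_{x\in\mathcal P^j}\mu(x\mid p(x_{<j}))\,r(x_j).$$

*A policy of maximal value is denoted by $p_\gamma^\mu$.*

For probability measures, the only case needed for the main theorem, this equals the value in Gavane's Definition 6. For semimeasures it retains the rewards earned before the environment stops, as the monotonicity in the horizon asserted there requires.

**Definition 2 (Agent)** *An $h$-tape agent $T$ has a finite state set $S$ and $h$ initially blank, two-way infinite tapes over a finite alphabet $W$, each with one head. In each cycle, the state, the perception and the scanned symbols determine the action, the next state, the symbols written, and a move of at most one square for each head. The policy of $T$ is denoted by $p_T$.*

These agents have exactly the policies of the $h$-tape agents in Gavane's Definitions 12 and 13. His interface mappings can be absorbed into the finite control, an autonomous state ignores the perception, and halting amounts to an extra absorbing state.

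**Definition 3 (Serving Stacks)** *The $3k$ commands for $k$ initially empty binary stacks are $\mathrm{push}(i,0)$, $\mathrm{push}(i,1)$ and $\mathrm{pop}(i)$, for $1\leq i\leq k$. Let each command be encoded by a fixed word in $\mathcal P^d$, where $d\geq1$. An agent serves $k$ stacks under this code if, on every encoded command sequence that never pops an empty stack, its action in the last cycle of each pop is the popped bit.*

## 3. Almost Uniform Motion

Norms are Euclidean. A path $z$ is $C$-Lipschitz if $\|z(t)-z(t')\|\leq C|t-t'|$ for all $t,t'$.

**Lemma 4** *For each $C\geq1$, there is a $\lambda>0$ with the following property. If $N\geq 2/\lambda$ and $z:[0,N]\to\mathbb R^h$ is $C$-Lipschitz, then there are integers $s,n$ with $\lambda N\leq n\leq s\leq N-n$, and a vector $v$, such that*

$$\|z(s+t)-z(s)-tv\|\leq n\qquad\text{for all real } t\in[-n,n].\tag{1}$$

The idea is that a path which strays from uniform motion has a long piece with noticeably higher average speed. Since the speed is bounded, this cannot happen many times in succession.

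**Proof** The *velocity* of an interval $[a,b]$ of length $L$ is $v:=(z(b)-z(a))/L$, so $\|v\|\leq C$. Put $e(t):=z(t)-z(a)-(t-a)v$.

Suppose that $\|e(t)\|>L/8$ for some $t\in[a,b]$. Since $e$ is $2C$-Lipschitz and vanishes at $a$ and $b$, both $[a,t]$ and $[t,b]$ have length at least $L/(16C)$. Their velocities are

$$v+\frac{e(t)}{t-a}\qquad\text{and}\qquad v-\frac{e(t)}{b-t}.$$

Both corrections to $v$ have norm greater than $1/8$, and one of them has a nonnegative inner product with $v$. So one piece has a velocity of squared norm greater than $\|v\|^2+1/64$.

Start with $[0,N]$ and pass to such a piece as long as possible. After at most $64C^2$ steps we reach an interval $[a,b]$ on which $\|e\|\leq L/8$. Its length satisfies $L\geq4\lambda N\geq8$, where $\lambda:=\frac14(16C)^{-64C^2}$. Take $n:=\lceil L/4\rceil$ and $s:=\lceil a\rceil+n$. Then $[s-n,s+n]\subseteq[a,b]$, and the left side of (1) equals $\|e(s+t)-e(s)\|\leq L/4\leq n$. ■

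## 4. Theoretical Results

We begin with Aanderaa's separation, in the form that agents require.

**Theorem 5** *For all $k,d\geq1$, no $(k-1)$-tape agent serves $k$ stacks under any code of length $d$.*

The proof finds a stack for which every head is either too slow or too fast. A slow head visits too few squares to record the bits pushed on that stack. A fast head leaves its records too far behind to return to them when the stack is popped.

**Proof** Suppose that a $(k-1)$-tape agent $T$, with state set $S$ and tape alphabet $W$, serves $k$ stacks. Fix an integer

$$B\geq\max\{2d,\;8k\log_2|W|\}.$$

A *block* consists of $B^{2}$ pushes on stack $1$, then $B^4$ pushes on stack $2$, and so on up to $B^{2k}$ pushes on stack $k$. It takes $c:=d\sum_{i=1}^k B^{2i}$ cycles. A *load* is a sequence of $N$ blocks with any choice of the pushed bits, where $N$ is large.

We measure time in blocks. For a given load, let $z(t)\in\mathbb R^{k-1}$ list the head positions of $T$ at time $t$, with $z(0)=0$ and linear interpolation within each cycle. This path is $ck$-Lipschitz. Choose $s,n,v$ by Lemma 4, noting that $\lambda$ depends neither on $N$ nor on the load.

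The $k$ intervals $(B^{2i-1},B^{2i+1}]$, for $1\leq i\leq k$, are disjoint. Choose an $i$ whose interval contains none of $|v_1|,\ldots,|v_{k-1}|$, and put $m:=B^{2i}$. Then every head $j$ is either *slow*, with $|v_j|\leq m/B$, or *fast*, with $|v_j|>Bm$.

Call $(s,n,i)$ the *type* of the load. Its *secret* consists of the $mn$ bits pushed on stack $i$ between times $s-n$ and $s$. Its *test* is the run of $T$ on the first $s+n$ blocks followed by $2mn$ pops of stack $i$. The last $mn$ of these pops return the secret in reverse order. Put $w:=2mn/B$, and note that $n\leq mn/B$.

*Claim. In the test, any square of tape $j$ that is scanned both during $[s-n,s]$ and from time $s$ onward lies within distance $w$ of $z_j(s)$.*

To see this, measure positions from $z_j(s)$ and apply (1). A slow head stays within distance $mn/B+n\leq w$ during $[s-n,s]$. For a fast head, assume by symmetry that $v_j>0$. Its position is at most $n$ during $[s-n,s]$, at least $-n$ during $[s,s+n]$, and at least $Bmn-n$ at time $s+n$. The pops take only $2dmn\leq Bmn$ cycles, so its position remains at least $-n$ to the end of the test. Thus a square scanned in both periods lies in $[-n,n]$, which proves the claim.

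The *snapshot* of the load consists of the state, the head positions, and the contents of the squares within distance $w$ of each head, all at time $s$. A load is determined by its type, its non-secret bits and its snapshot. Indeed, run $T$ to time $s-n$, which needs no secret bit, and overwrite its configuration with the snapshot. By the claim, the result differs from the true configuration at time $s$ only on squares that the test never scans again. The remaining commands of the test contain no secret bit either. Running them therefore reproduces the true actions, which reveal the secret.

Consequently, the fraction of all loads that have a given type is at most $2^{-mn}$ times the number of possible snapshots. This is at most

$$2^{-mn}\,|S|\,(2cN+1)^k\,|W|^{k(2w+1)}\;\leq\;|S|\,|W|^k\,(2cN+1)^k\,2^{-\lambda N/2},$$

because $2wk\log_2|W|\leq mn/2$ and $mn\geq\lambda N$. There are at most $kN^2$ types, and every load has one. Hence

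$$1\;\leq\;kN^2\,|S|\,|W|^k\,(2cN+1)^k\,2^{-\lambda N/2},$$

which is false for large $N$. ■

We can now prove the main theorem (Gavane, 2013, thm. 17).

**Theorem 6** *Let $k\geq1$. There are a computable environment $\mu$ and a $k$-tape agent $M$ such that, for every discount function $\gamma$ and every $(k-1)$-tape agent $T$,*

$$V_\gamma^{p_T\mu}\;<\;V_\gamma^{p_M\mu}\;=\;V_\gamma^{p_\gamma^\mu\mu}.$$

As in Gavane's proof, $M$ keeps one stack on each tape, and the environment draws random observations and rewards agreement with $M$. Rewarding agreement in every cycle makes end markers and resets unnecessary.

**Proof** Let $d:=1+\lceil\log_2(3k)\rceil$, and fix a map from $\mathcal O^{d-1}$ onto the $3k$ commands. The agent $M$ has tape alphabet $\{0,1\}$, with blank $0$. It divides the cycles into groups of $d$, and its finite control reads the first $d-1$ observations of each group as a command. It executes the command in cycle $d-1$ of the group: for $\mathrm{push}(i,b)$ it writes $b$ on tape $i$ and moves that head right, and for $\mathrm{pop}(i)$ it moves head $i$ left. Its action in cycle $d$ is the bit scanned on tape $i$, and its other actions are $0$. Thus $M$ serves $k$ stacks under a code all of whose perceptions have reward $1$.

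The environment $\mu$ draws observations independently and uniformly from $\mathcal O$. The first reward is $1$. The reward in cycle $j+1$ is $1$ if $y_j=p_M(x_{1:j})_j$, and $0$ otherwise. This environment is computable. The agent $M$ always receives reward $1$, so its value is $\sum_j\gamma(j)$, which no policy can exceed.

Let $T$ have $k-1$ tapes. By Theorem 5, the actions of $T$ and $M$ differ on some perception sequence whose rewards are all $1$. Let $x$ be a shortest such sequence, and let $\ell$ be its length. On $x$, the agents agree in the first $\ell-1$ cycles and disagree in cycle $\ell$. So, in $\mu$, the agent $T$ receives $x$ with probability $|\mathcal O|^{-\ell}$, and in that event its next reward is $0$. Therefore,

$$V_\gamma^{p_T\mu}\;\leq\;\sum_j\gamma(j)-|\mathcal O|^{-\ell}\gamma(\ell+1)\;<\;V_\gamma^{p_M\mu}.\qquad■$$

For completeness, we include Gavane's other result, his Theorem 15, with essentially his proof. His intelligence measure has the form $\mathcal I(p)=\sum_i\rho_iV_\gamma^{p\mu_i}$, where the $\mu_i$ are environments and the weights $\rho_i\geq0$ have sum at most $1$.

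**Proposition 7** *For every $\varepsilon>0$ and every policy $p$, in particular one that maximizes $\mathcal I$, there is an agent $M$ with $\mathcal I(p_M)>\mathcal I(p)-\varepsilon$.*

**Proof** Choose $n$ with $\sum_{j>n}\gamma(j)<\varepsilon$. Let $M$ copy $p$ for $n$ cycles, using a table in its finite control, and thereafter take action $0$. In every environment, the first $n$ terms of the two values agree, and the remaining terms of either value total between $0$ and $\sum_{j>n}\gamma(j)$. Summing with the weights $\rho_i$ gives the result. ■

## 5. Conclusion

We have proved the tape hierarchy for real-time agents from first principles, for every $k\geq1$ and under the same assumptions as Gavane (2013). The separation that the original proof imports reduces to three steps: find an interval of almost uniform motion, choose a rate that no head matches, and count snapshots.

The argument is tailored to real time, since the bounded delay is what makes the head positions a Lipschitz function of the number of commands. It does not replace the heavier methods of Paturi et al. (1990) and Okechukwu (2027), which also give superlinear bounds for online and probabilistic simulation.
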